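# The Regular Simplex Gradient Is Worst-Case Optimal among Deterministic $(n+1)$-Point Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplex gradient estimates the gradient of a function on $\mathbf R^n$ from $n+1$ function values. Coope and Tappenden showed that, for an aligned regular simplex of radius $h$, it costs $\mathcal O(n)$ operations and has error at most $\frac12Lh\sqrt n$ at the centroid when the gradient is $L$-Lipschitz. We determine how far these results can be improved for this class of functions. Let each value be perturbed by at most $\epsilon\ge0$, and put $\kappa=\sqrt n$ for odd $n$ and $\kappa=n\sqrt{n+2}/(n+1)$ for even $n$. We prove that the worst-case Euclidean error is exactly $\kappa(Lh/2+\epsilon/h)$. It is strictly larger at any point other than the centroid, and at every point for a non-regular simplex of the same volume. Consequently, for $\epsilon>0$, the smallest error that a deterministic method can guarantee from $n+1$ values is $\kappa\sqrt{2L\epsilon}$, even if the method is adaptive and nonlinear. We also show that a linear algorithm for a regular simplex gradient needs at least $2n-1$ additions. One orientation attains this count, and the aligned formula uses $2n$.

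## 1 Introduction

Many derivative-free optimization methods replace the gradient by the slope of an affine interpolant [9]. Given affinely independent points $x_1,\dots,x_{n+1}\in\mathbf R^n$ and observed values $y_j\approx f(x_j)$, the simplex gradient is the solution $g$ of
$$(x_j-x_{n+1})^Tg=y_j-y_{n+1},\qquad j=1,\dots,n. \tag{1}$$
It serves as an estimate of $\nabla f(x_0)$ at a point $x_0$, which need not be a vertex.

Coope and Tappenden [10] take the points to be the vertices of a regular simplex with centroid $x_0$ and radius $h$. For a suitable alignment they solve (1) in $\mathcal O(n)$ operations. For exact values and an $L$-Lipschitz gradient they prove
$$\|g-\nabla f(x_0)\|\le\tfrac12Lh\sqrt n. \tag{2}$$
Their reason for choosing a regular simplex is economy of arithmetic and storage. When function values are expensive, one also wants to know whether the same $n+1$ evaluations could have given a better estimate. We show that, for deterministic methods and in the worst case, they could not.

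Upper bounds on the error of a general simplex gradient are given in [9] and, with bounded noise, in [5, 15]; see [4] for a recent account. With noise of size $\epsilon$, the bound in [5] is $2\sqrt{nL\epsilon}$ for forward differences with the best step, and it is no smaller for other interpolation sets. Comparing upper bounds cannot identify the best simplex, however, and Marchetti and Bonvin [15] show that such bounds can be very conservative. Lengyel et al. [14] optimize the sample set for a mean squared error model in which the Hessian is known, $x_0$ is a vertex and $n$ is a power of two. Lam, Li and Zhang [13] show that central differences are nearly minimax in a setting with random noise and smoother functions. For $n=1$, the optimality of the central difference under bounded noise is classical and goes with the Landau–Hadamard inequality [16].

The regular simplex is known to be extremal in several neighbouring problems. It minimizes the variance in first order experimental designs [7]. It has the greatest width among simplexes inscribed in a sphere [1], and the width governs the amplification of bounded noise. Neither result involves truncation error. For a given volume it minimizes the $L^p$ error in the *values* of the interpolant of the single function $\|x\|^2$ [8, 2].

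We are not aware of an earlier determination, for $n\ge2$, of the simplex that minimizes the worst-case *gradient* error. The difficulty is that the worst functions depend on the simplex and need not be quadratic. Our proof adds a one-dimensional smoothed step to an indefinite quadratic and averages over balanced splittings of the vertices.

### 1.1 Contributions

In the first three items, the error is the worst case over functions with $L$-Lipschitz gradient and noise bounded by $\epsilon$. All the results hold in every dimension $n\geq 1$.

1. **The exact error of a regular simplex gradient.** The error at the centroid is $\kappa(Lh/2+\epsilon/h)$. Thus (2) is attained for odd $n$. For even $n$ it can be improved by exactly the factor $\sqrt{1-(n+1)^{-2}}$. (See Section 3.4.)
2. **An isoperimetric inequality.** Among all simplexes of a given volume and all points $x_0$, the error is least precisely for a regular simplex with centroid $x_0$. This includes the case $\epsilon=0$. (See Section 3.4.)
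3. **The exact minimax error.** For $\epsilon>0$, no deterministic method using at most $n+1$ values has error below $\kappa\sqrt{2L\epsilon}$. The regular simplex gradient with $h=\sqrt{2\epsilon/L}$ attains this value. (See Section 3.5.)
4. **The exact number of additions.** With multiplication by constants free, a linear algorithm for a regular simplex gradient needs at least $2n-1$ additions. This is attained for one orientation. (See Section 4.3.)

### 1.2 Paper Outline

Section 2 puts a general simplex into a standard position and defines the worst-case error. Section 3 constructs the test functions and proves the main theorems. Section 4 treats convex functions, random noise and the operation count. Section 5 gives a worked example, and Section 6 closes with open questions.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A\circ B$ for the entrywise product and $A^+$ for the pseudoinverse. Let $N=n+1$, let $e\in\mathbf R^N$ be the vector of ones, and let $\Pi=I-ee^T/N$ be the orthogonal projector onto $H=e^\perp$. Then
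$$\Pi\circ\Pi=\frac{n-1}{N}I+\frac{ee^T}{N^2}. \tag{3}$$
Put $\theta=0$ for odd $n$ and $\theta=1/N$ for even $n$, and define
$$\alpha=\sqrt{N/n},\qquad \kappa=\sqrt{n(1-\theta^2)},\qquad \nu=\alpha\kappa=\sqrt{N(1-\theta^2)}.$$

### 2.2 Technical Preliminaries

Let $S$ be a simplex with vertices $x_1,\dots,x_N$ and centroid $\bar x$. Let $X\in\mathbf R^{n\times N}$ have columns $x_j-\bar x$, and denote its singular values by $\alpha s_1,\dots,\alpha s_n$. We use the means
$$M_p=\Big(\frac1n\sum_i s_i^p\Big)^{1/p}\quad(p\ne0),\qquad M_0=\Big(\prod_i s_i\Big)^{1/n},$$
which are nondecreasing in $p$, and the quantity
$$\Delta=\frac{M_2^2-M_1^2}{s_{\max}}\ge0,\qquad s_{\max}=\max_i s_i.$$

Let $X=U\Sigma W^T$ be a thin singular value decomposition. Since $X$ has rank $n$ and $Xe=0$, the columns of $W$ span $H$. The map $x\mapsto WU^T(x-\bar x)$ is therefore an isometry from $\mathbf R^n$ onto $H$. It sends $x_j$ to the $j$th column of the positive semidefinite matrix $P=W\Sigma W^T$. After applying it we say that $S$ is in *standard position*. Functions are then defined on $H$, and their gradients lie in $H$.

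The simplex is regular with radius $h$ exactly when $X^TX=\alpha^2h^2\Pi$. Equivalently, all the $s_i$ equal $h$, or $P=\alpha h\Pi$. The volume of $S$ is proportional to $\prod_i s_i$, so the regular simplex with the same volume as $S$ has radius $M_0$.

### 2.3 Simplex Gradients

In standard position the simplex gradient of $y\in\mathbf R^N$ is
$$g(y)=P^+y, \tag{4}$$
because $x_j^TP^+y=(\Pi y)_j$ differs from $y_j$ by a constant independent of $j$.

Fix $L>0$ and $\epsilon\ge0$. Let $\mathcal F_L$ be the class of differentiable functions whose gradient is $L$-Lipschitz on the whole space.

**Definition 1.** The worst-case error of $S$ at a point $x_0$ is
$$E(S,x_0)=\sup\big\{\|g(y)-\nabla f(x_0)\| : f\in\mathcal F_L,\ |y_j-f(x_j)|\le\epsilon\text{ for all }j\big\}.$$

This quantity is invariant under isometries, so we may assume standard position when bounding it.

## 3 Constructing the worst-case functions

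### 3.1 Balanced sign vectors

Let $\sigma$ be uniformly distributed on the vectors in $\{-1,1\}^N$ with $e^T\sigma=\theta N$. Such a vector splits the vertices into two groups whose sizes are as equal as possible, a device familiar from the study of the width of a simplex [1]. Put
$$u=\Pi\sigma/\nu,\qquad G=\Pi\operatorname{diag}(\sigma)\Pi.$$

**Lemma 1.**

1. $\|u\|=1$, $\ \mathbb Eu=0$, $\ \mathbb E\,uu^T=\Pi/n$ and $\mathbb E\,\sigma u^T=\nu\Pi/n$.
2. $\|G\|\le1$ and $Gu=-\theta u$.
3. $\|\Pi r\|\le\nu\|r\|_\infty$ for $r\in\mathbf R^N$, and $\|w\|_1\le\nu\|w\|$ for $w\in H$.

*Proof.* We have $\Pi\sigma=\sigma-\theta e$, whose squared norm is $\nu^2$. The law of $u$ is invariant under permutations of the coordinates. Hence $\mathbb Eu$ is a multiple of $e$ lying in $H$, and so is zero. Likewise $\mathbb E\,uu^T$ is a combination of $I$ and $ee^T$ that annihilates $e$ and has trace one. Part 1 follows, using $\sigma=\nu u+\theta e$ for the last identity.

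The norm bound in part 2 is clear. For the eigenvector, apply $\Pi$ to the identity $\operatorname{diag}(\sigma)(\sigma-\theta e)=e-\theta\sigma$.

By convexity it suffices to prove the first inequality in part 3 for sign vectors $r$. These satisfy $|e^Tr|\ge\theta N$, so $\|\Pi r\|^2=N-(e^Tr)^2/N\le\nu^2$. The second inequality follows from $\|w\|_1=\max_{\|r\|_\infty\le1}(\Pi r)^Tw$. ∎

Part 2 shows that the quadratic with Hessian $LG$ uses little or none of the permitted curvature in the direction $u$. We use the rest for a smoothed step. For $\omega>0$ define $\psi:\mathbf R\to\mathbf R$ by
$$\psi'(t)=-\max\{0,\ \omega-L(|t|+\theta t)\}.$$
The total decrease of $\psi$ is $\omega^2/(L(1-\theta^2))$. We choose the constant of integration so that $\psi$ decreases from $\delta$ to $-\delta$, where
$$\delta=\frac{n\omega^2}{2L\kappa^2}. \tag{5}$$
For $\theta=0$ this is the usual extremal profile for the Landau–Hadamard inequality. Given $x_0\in H$, define
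$$f_\sigma(x)=\tfrac L2\,x^T\operatorname{diag}(\sigma)\,x+\psi\big(u^T(x-x_0)\big),\qquad x\in H. \tag{6}$$

**Lemma 2.** The function $f_\sigma$ belongs to $\mathcal F_L$, and $u^T\nabla f_\sigma(x_0)=-\theta L\,u^Tx_0-\omega$.

*Proof.* Write $x=tu+z$ with $z\perp u$. By Lemma 1,
$$\nabla f_\sigma(x)=\big(\psi'(t-u^Tx_0)-\theta Lt\big)u+LGz,\qquad Gz\perp u.$$
The coefficient of $u$ is continuous and piecewise linear in $t$, with slopes $L$, $-L$ and $-\theta L$. The second term is $L$-Lipschitz in $z$. The two terms are orthogonal, so $\nabla f_\sigma$ is $L$-Lipschitz. Setting $x=x_0$ gives the formula. ∎

### 3.2 A trace inequality

The average contribution of the quadratic part of (6) is a trace. The following bound on it is related to Fiedler's inequality $A\circ A^{-1}\succeq I$ for positive definite $A$ [11]. We need a version on $H$ with a remainder term.

**Lemma 3.** For every simplex in standard position,
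$$\operatorname{tr}\big(P^+(P\circ P)\big)\ge\frac{(n-1)M_1+\Delta}{\alpha}.$$

*Proof.* Write $P=\alpha\sum_a s_aq_aq_a^T$, where $q_1,\dots,q_n$ is an orthonormal basis of $H$. Put $T_{abc}=\sum_j(q_a)_j(q_b)_j(q_c)_j$, which is symmetric in its indices. Expanding the products and using (3) gives
$$\operatorname{tr}\big(P^+(P\circ P)\big)=\alpha\sum_{a,b,c}T_{abc}^2\frac{s_as_b}{s_c},\qquad \sum_{b,c}T_{abc}^2=q_a^T(\Pi\circ\Pi)q_a=\frac{n-1}N. \tag{7}$$

We first use the standard argument for Schur's inequality. Let $0<x\le y\le z\le s_{\max}$ be scalars. The function $\phi(t)=1/t-1/s_{\max}$ is nonnegative and decreasing on $(0,s_{\max}]$, so
$$(y-x)\big[\phi(x)(z-x)-\phi(y)(z-y)\big]+\phi(z)(z-x)(z-y)\ge0.$$
This rearranges to the symmetric inequality
$$\frac{xy}z+\frac{yz}x+\frac{zx}y\ge x+y+z+\frac{(x-y)^2+(y-z)^2+(z-x)^2}{2s_{\max}}.$$
Apply it to $(s_a,s_b,s_c)$ and sum with weights $T_{abc}^2/3$. With $d_a=s_a-M_1$, the result is
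$$\sum T_{abc}^2\frac{s_as_b}{s_c}\ge\frac{n-1}N\,nM_1+\frac1{s_{\max}}\sum T_{abc}^2\,(d_a^2-d_ad_b). \tag{8}$$

Let $B=\sum_a d_aq_aq_a^T$, and let $p\in\mathbf R^N$ be its diagonal. Then $\|B\|_F^2=n(M_2^2-M_1^2)$, and
$$\sum T_{abc}^2d_a^2=\frac{n-1}N\|B\|_F^2,\qquad \sum T_{abc}^2d_ad_b=\sum_{i,j}\Pi_{ij}B_{ij}^2=\|p\|^2-\frac{\|B\|_F^2}N.$$
Since $B=\Pi B\Pi$ and $e^Tp=\operatorname{tr}B=0$, the Cauchy–Schwarz inequality and (3) give
$$\|p\|^2=\operatorname{tr}\big(B\,\Pi\operatorname{diag}(p)\Pi\big)\le\|B\|_F\sqrt{p^T(\Pi\circ\Pi)p}=\|B\|_F\|p\|\sqrt{\tfrac{n-1}N}.$$
Thus $\|p\|^2\le\frac{n-1}N\|B\|_F^2$, and the last sum in (8) is at least $\|B\|_F^2/N$. The right side of (8) is therefore at least $\frac nN((n-1)M_1+\Delta)$. Now use (7) and $n/N=\alpha^{-2}$. ∎

### 3.3 An inequality between means

The comparison of simplexes of equal volume needs one further inequality. It resembles Sierpiński's classical inequality $M_1^{n-1}M_{-1}\ge M_0^n$, but involves the smaller mean $M_{-2}$.

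**Lemma 4.** For positive $s_1,\dots,s_n$,
$$F:=(n-1)M_1+\Delta+M_{-2}-nM_0\ge0,$$
with equality if and only if all the $s_i$ are equal.

*Proof.* If the $s_i$ are equal then $F=0$, so suppose that they are not.

For $n=2$ we have $M_1+M_2\ge s_{\max}$, and hence $\Delta\ge M_2-M_1$. Also $M_2M_{-2}=M_0^2$. Therefore $F\ge(\sqrt{M_2}-\sqrt{M_{-2}})^2>0$.

Let $n\ge3$, and scale so that $s_{\max}=1$. We show that the partial derivative of $F$ with respect to any smallest entry is negative. This suffices: raising the smallest entries together, until all entries equal 1, then strictly decreases $F$ to the value 0.

Let $t=s_1<1$ be a smallest entry. Then
$$n\frac{\partial F}{\partial s_1}=n-1-2(M_1-t)+\Big(\frac{M_{-2}}t\Big)^3-n\frac{M_0}t.$$
Let $\gamma$ be the geometric mean of $s_2,\dots,s_n$, and put
$$v=(t/\gamma)^2\in(0,1),\qquad m=\frac{1+(n-1)v}n.$$
Then $M_0/t=v^{-(n-1)/(2n)}$, and the arithmetic–geometric mean inequality gives $(t/M_{-2})^2\ge m$.

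Set $c=2/3$ for $n=3$ and $c=0$ for $n\ge4$. Then $2(M_1-t)\ge c(1-v)$. Indeed, for $n=3$ the entries are $t,\gamma^2,1$, so $3(M_1-t)=1+\gamma^2-2\gamma\sqrt v\ge1-v$. Hence
$$n\frac{\partial F}{\partial s_1}\le\Phi(v):=n-1+m^{-3/2}-nv^{-(n-1)/(2n)}-c(1-v).$$
As $\Phi(1)=0$, it remains to show that on $(0,1)$,
$$\Phi'(v)=\frac{n-1}2\Big(v^{-(3n-1)/(2n)}-\frac3n\,m^{-5/2}\Big)+c>0.$$

*The case $n=3$.* Here $v=(3m-1)/2\le\frac98m^2$, and $(8/9)^{4/3}>5/6$. With $z=m^{-1/6}$ this gives
$$\Phi'(v)\ge\tfrac56z^{16}-z^{15}+\tfrac23.$$
The right side is least at $z=9/8$, where it equals $\frac23-\frac1{16}(9/8)^{15}$. This is positive because $(9/8)^{15}<6$.

*The case $n\ge4$.* Write $m$ as the convex combination
$$m=\frac{2n+1}{5n}\cdot\frac5{2n+1}+\frac{3n-1}{5n}\cdot\frac{5(n-1)v}{3n-1}.$$
The weighted arithmetic–geometric mean inequality gives
$$\frac n3\,m^{5/2}v^{-(3n-1)/(2n)}\ge\frac{5n}{3(2n+1)}\Big(\frac{5(n-1)}{3n-1}\Big)^{3/2}\Big(\frac{3n-1}{(2n+1)(n-1)}\Big)^{1/(2n)}.$$
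The first two factors increase with $n$, and their product exceeds $1.17$ at $n=4$. The third is at least $(2n/3)^{-1/(2n)}$. This exceeds $1.45^{-1/3}>0.88$, since $z^{1/z}<1.45$ for all $z>0$. The whole product exceeds 1, so $\Phi'(v)>0$. ∎

### 3.4 Error bounds

We can now bound the error of an arbitrary simplex from below. Define the length
$$\rho=\frac{\kappa}{\mathbb E\|P^+u\|_1},$$
which depends only on $S$.

**Theorem 1.** For every simplex $S$ we have $M_{-2}\le\rho\le M_{-1}$. Moreover, for every point $x_0$,
$$E(S,x_0)\ge\kappa\Big(\frac L{2n}\big((n-1)M_1+\Delta+\rho\big)+\frac\epsilon\rho\Big). \tag{9}$$

*Proof.* Put $w=P^+u\in H$. By Lemma 1,
$$\mathbb E\|w\|_1\ge\mathbb E\,\sigma^Tw=\frac\nu n\operatorname{tr}P^+=\frac\kappa{M_{-1}},\qquad \mathbb E\|w\|_1\le\nu\sqrt{\mathbb E\|w\|^2}=\frac{\nu\|P^+\|_F}{\sqrt n}=\frac\kappa{M_{-2}}.$$
This proves the bounds on $\rho$.

For each $\sigma$, take the function $f_\sigma$ of (6) and the data $y_j=f_\sigma(x_j)+\epsilon\operatorname{sign}(w_j)$. The quadratic part of $f_\sigma(x_j)$ is the $j$th entry of $\frac L2(P\circ P)\sigma$. The step satisfies
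$$\sum_jw_j\,\psi\big(u^T(x_j-x_0)\big)\ge-\delta\|w\|_1. \tag{10}$$
By (4) we have $u^Tg(y)=w^Ty$. Hence Lemma 2 gives
$$E(S,x_0)\ge u^T\big(g(y)-\nabla f_\sigma(x_0)\big)\ge\tfrac L2\,u^TP^+(P\circ P)\sigma+(\epsilon-\delta)\|w\|_1+\omega+\theta L\,u^Tx_0.$$
Take expectations. By Lemma 1 the last term has mean zero, and the first has mean $\frac{L\nu}{2n}\operatorname{tr}(P^+(P\circ P))$. Lemma 3 and (5) now yield
$$E(S,x_0)\ge\frac{L\kappa}{2n}\big((n-1)M_1+\Delta\big)+\frac{\kappa\epsilon}\rho+\omega-\frac{n\omega^2}{2L\kappa\rho}.$$
The choice $\omega=L\kappa\rho/n$ gives (9). ∎

For a regular simplex and its centroid, nothing is lost in this argument. This leads to the isoperimetric inequality.

**Theorem 2.** Let $n\ge1$, $L>0$ and $\epsilon\ge0$. Let $S$ be a simplex with the same volume as a regular simplex of radius $h$. Then, for every point $x_0$,
$$E(S,x_0)\ge\kappa\Big(\frac{Lh}2+\frac\epsilon h\Big). \tag{11}$$
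Equality holds if and only if $S$ is regular and $x_0$ is its centroid.

*Proof.* Here $h=M_0$. By Theorem 1, $\rho\le M_{-1}\le h$. By Theorem 1 and Lemma 4,
$$(n-1)M_1+\Delta+\rho\ge(n-1)M_1+\Delta+M_{-2}\ge nh,$$
and the last inequality is strict unless $S$ is regular. Thus (9) implies (11), strictly so for a non-regular simplex.

Now let $S$ be regular, so that $P=\alpha h\Pi$ and the centroid is $0$. Suppose first that $x_0=0$. As in [10], Lipschitz continuity of the gradient shows that admissible data have the form
$$y_j=f(0)+x_j^T\nabla f(0)+r_j,\qquad |r_j|\le\tfrac12Lh^2+\epsilon. \tag{12}$$
Hence $g(y)-\nabla f(0)=\Pi r/(\alpha h)$. By part 3 of Lemma 1 its norm is at most $\kappa(Lh/2+\epsilon/h)$, so (11) is an equality.

Conversely, suppose that (11) is an equality at $x_0$. Then (10) must be an equality for every $\sigma$, with $\omega=L\kappa h/n$. Each $w_j=u_j/(\alpha h)$ is nonzero and has the sign of $\sigma_j$. Therefore $\psi(u^T(x_j-x_0))=-\delta\sigma_j$ for all $j$. For this value of $\omega$,
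$$\psi(t)=-\delta\iff t\ge\frac{h(1-\theta)}\kappa,\qquad \psi(t)=\delta\iff t\le-\frac{h(1+\theta)}\kappa.$$
On the other hand, $u^Tx_j=h(\sigma_j-\theta)/\kappa$. An index with $\sigma_j=1$ thus gives $u^Tx_0\le0$, and one with $\sigma_j=-1$ gives $u^Tx_0\ge0$. It follows that $\|x_0\|^2=n\,\mathbb E(u^Tx_0)^2=0$. ∎

### 3.5 Arbitrary deterministic methods

A *deterministic method* knows $x_0$, $L$ and $\epsilon$. It chooses evaluation points one at a time, each as a function of the values already received. It then returns a vector that may be any function of those values. Its worst-case error is the supremum of the distance from this vector to $\nabla f(x_0)$, over $f\in\mathcal F_L$ and all perturbations of the values by at most $\epsilon$.

**Theorem 3.** Let $\epsilon>0$. The least worst-case error of a deterministic method that uses at most $n+1$ values is
$$\kappa\sqrt{2L\epsilon}.$$
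It is attained by the simplex gradient of any regular simplex with centroid $x_0$ and radius $\sqrt{2\epsilon/L}$. A method with a fixed sample set attains it only if that set is the vertex set of such a simplex.

*Proof.* Theorem 2 shows that these simplex gradients have the stated error.

For the lower bound we use the standard zero-data argument of optimal recovery. Answer every request with the value $0$, and let $\hat g$ be the output. If the requested points lie in a hyperplane, then affine functions with arbitrarily large gradients are consistent with the answers. The worst-case error is then infinite.

Otherwise the points are the vertices of a simplex $S$. Let $(f,y)$ be admissible in Definition 1, and let $\ell$ be the affine interpolant of $y$. The two functions $\pm(f-\ell)$ belong to $\mathcal F_L$ and are at most $\epsilon$ in absolute value at the vertices. Both are therefore consistent with the answers. Their gradients at $x_0$ are $\pm(\nabla f(x_0)-g(y))$, and one of these is at distance at least $\|\nabla f(x_0)-g(y)\|$ from $\hat g$.

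The worst-case error is thus at least $E(S,x_0)$. The remaining claims follow from Theorem 2, since $Lh/2+\epsilon/h\ge\sqrt{2L\epsilon}$ with equality only at $h=\sqrt{2\epsilon/L}$. ∎

**Remark 1.** The bound (9) also measures the cost of irregularity. Since $\rho\le M_{-1}$, it gives
$$E(S,x_0)\ge\kappa\sqrt{2L\epsilon}+\frac{(n-1)\kappa L}{2n}\,(M_1-M_{-1}).$$
In particular, the minimax value in Theorem 3 does not depend on Lemma 4.

**Remark 2.** It is shown in [10] that least squares gives no weight to the value at the centroid. For the optimal simplex of Theorem 3, no other use of an additional noisy value at $x_0$ lowers the worst-case error either. To see this, take $f_\sigma$ and $y$ from the proof of Theorem 1. Equality throughout that proof forces $r=2\epsilon\sigma$ in (12). Then $|(f_\sigma-\ell)(x_0)|=|e^Tr|/N=2\theta\epsilon\le\epsilon$, so the answer $0$ at $x_0$ is also consistent with $\pm(f_\sigma-\ell)$.

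## 4 Extensions

### 4.1 Convex functions

For $\mu<L$, let $\mathcal F_{\mu,L}$ consist of the functions $f$ for which $f-\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2-f$ are convex. The case $\mu=0$ gives the convex members of $\mathcal F_L$.

**Corollary 1.** For $\epsilon>0$, the least worst-case error on $\mathcal F_{\mu,L}$ of a deterministic method using at most $n+1$ values is $\kappa\sqrt{(L-\mu)\epsilon}$. It is attained by the regular simplex gradient with centroid $x_0$ and radius $2\sqrt{\epsilon/(L-\mu)}$.

*Proof.* We use the standard fact that $\mathcal F_{-L,L}=\mathcal F_L$. It shows that subtracting the known function $\frac{L+\mu}4\|x-x_0\|^2$ maps $\mathcal F_{\mu,L}$ onto $\mathcal F_{(L-\mu)/2}$. This function has zero gradient at $x_0$ and is constant on the vertices of a regular simplex centred there. Now apply Theorem 3. ∎

### 4.2 Random noise

**Corollary 2.** Suppose that the errors $y_j-f(x_j)$ are uncorrelated, with mean zero and variance $\tau^2>0$. Then for every simplex $S$ and every point $x_0$,
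$$\sup_{f\in\mathcal F_L}\mathbb E\|g(y)-\nabla f(x_0)\|^2\ge\frac{n\kappa}{\sqrt{n+1}}\,L\tau.$$
Equality holds exactly when $S$ is regular, with centroid $x_0$ and squared radius $2n\tau/(\kappa L\sqrt{n+1})$.

*Proof.* The mean squared error is the squared noise-free error plus $\tau^2\|P^+\|_F^2=n\tau^2/(\alpha M_{-2})^2$. Put $h=M_0\ge M_{-2}$. By Theorem 2 with $\epsilon=0$, the supremum is at least
$$\frac{\kappa^2L^2h^2}4+\frac{n\tau^2}{\alpha^2h^2},$$
with equality exactly for a regular simplex with centroid $x_0$. Minimize over $h$. ∎

### 4.3 The number of additions

We return to the original coordinates of $\mathbf R^n$. For a regular simplex, $XX^T=\alpha^2h^2I$, and so
$$g(y)=Xy/(\alpha h)^2.$$
The rows of $X$ are mutually orthogonal, and no two of its columns are orthogonal.

A *linear algorithm* starts from $y_1,\dots,y_N$. Each step, counted as one addition, forms a linear combination of two available quantities with arbitrary constant coefficients. Each output must be a constant multiple of an available quantity.

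The aligned formula of [10, Theorem 3] forms one linear combination of all $N$ values and then combines it with each of $y_1,\dots,y_n$. It thus uses $2n$ additions. We show that at most one can be saved. The argument is in the spirit of the lower bound in [3] on the number of nonzero entries of an indecomposable orthogonal matrix, but it must allow for intermediate quantities and for cancellation.

A *network* is a finite acyclic directed multigraph with nonzero real arc weights. Its sources carry distinct coordinate vectors. Every other node $v$ carries the vector $a_v=\sum_{t\to v}\lambda\,a_t$, where $\lambda$ denotes the weight of the arc.

The *influence* $J(v,z)$ is the sum, over directed paths from $v$ to $z$, of the product of the weights. Thus $J(z,z)=1$ and
$$J(v,z)=\sum_{v\to v'}\lambda\,J(v',z)\qquad(v\ne z). \tag{13}$$
The entries of $a_z$ are the influences of the sources on $z$.

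A network with some nodes *marked* is called *reduced* if the marked vectors are mutually orthogonal, every node carries a nonzero vector, and every node has nonzero influence on some marked node. For a connected graph (ignoring directions), let $\beta=\#\text{arcs}-\#\text{nodes}+1\ge0$.

**Lemma 5.** A connected reduced network with $m$ marked nodes has $\beta\ge m-1$.

*Proof.* We use induction on the number of arcs. If there are none, then $m=1$. Otherwise choose a sink $z$. It is marked and has an incoming arc.

Call a node *live* if it has nonzero influence on a marked node other than $z$, and *dead* otherwise. Then $z$ is dead, the other marked nodes are live, and every dead node has nonzero influence on $z$. Let $K_1,\dots,K_k$ be the components of the subgraph induced by the live nodes. Let $D_1,\dots,D_l$ be those for the dead nodes.

Dead nodes contribute nothing to (13) when the target is a marked node other than $z$. So the influence of a node of $K_i$ on such a target can be computed within $K_i$, and it vanishes if the target is outside $K_i$.

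Suppose that $K_i$ has $m_i$ marked nodes, $p_i$ entering arcs and $q_i$ leaving arcs. Suppose also that the entering arcs come from $r_i$ different dead components. We claim that
$$\beta(K_i)+p_i+q_i-1\ge\begin{cases}m_i+r_i,&q_i\ge1,\\ m_i,&q_i=0.\end{cases} \tag{14}$$

*The case $p_i=0$.* Here $r_i=0$, $q_i\ge1$, and $K_i$ is itself a reduced network. If $q_i\ge2$, induction gives (14).

If $q_i=1$, let $v\to v'$ be the leaving arc, with weight $\lambda$. The restriction of $a_z$ to the sources in $K_i$ is $\lambda J(v',z)a_v$, a nonzero multiple of $a_v$. Hence $a_v$ is orthogonal to all the marked vectors of $K_i$. It is nonzero, so $v$ is unmarked and may be marked as well. Induction gives $\beta(K_i)\ge m_i$, which is (14).

*The case $p_i\ge1$.* Choose a vector $\xi$ with $\xi^Ta_v\ne0$ for every node $v$. Add $r_i$ new sources to $K_i$, one for each dead component that feeds it. Replace each entering arc $t\to v$ of weight $\lambda$ by an arc of weight $\lambda\,\xi^Ta_t$ from the corresponding new source.

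If the new sources are given the value 1 and the old ones the entries of $\xi$, then each $v\in K_i$ takes the value $\xi^Ta_v$. So all vectors in the new network are nonzero. By (13), applied to each dead $t$, the new sources have zero influence on the marked nodes of $K_i$. Those nodes keep their vectors, apart from zero entries, and so the new sources may be marked too.

The new network is connected and reduced. It has fewer arcs, since it omits those entering $z$. Induction gives $\beta(K_i)+p_i-r_i\ge m_i+r_i-1$. The left side of (14) is therefore at least $m_i+2(r_i-1)+q_i$, which proves the claim.

Finally, every dead component not containing $z$ has a directed path to $z$, and so it feeds some $K_i$ with $q_i\ge1$. Hence the $r_i$ with $q_i\ge1$ sum to at least $l-1$. Counting arcs and nodes and using (14),
$$\beta=1+\sum_i\big(\beta(K_i)+p_i+q_i-1\big)+\sum_j\big(\beta(D_j)-1\big)\ge1+(m-1)+(l-1)-l=m-1.\qquad∎$$

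**Theorem 4.** For every regular simplex in $\mathbf R^n$, a linear algorithm for $y\mapsto g(y)$ uses at least $2n-1$ additions. For a suitable orientation, $2n-1$ additions suffice.

*Proof.* Draw the algorithm as a directed graph, omit the arcs of weight zero, and mark the $n$ nodes that give the outputs. Repeatedly delete a non-input node that carries the zero vector or has zero influence on every marked node. Deleting $v$ changes a marked vector $a_z$ by $J(v,z)a_v=0$, so the outputs are preserved.

No column of $X$ is zero, so the final network is reduced. It is also connected, since inputs in different components would correspond to orthogonal columns of $X$. If $s$ additions remain, there are $N+s$ nodes and at most $2s$ arcs. Lemma 5 gives $n-1\le s-n$, that is, $s\ge2n-1$.

For the upper bound, take the rows of $X/(\alpha h)$ to be the classical Helmert orthonormal basis of $H$. Then $X^TX=\alpha^2h^2\Pi$, so the simplex is regular, and
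$$g_k=\frac{y_1+\dots+y_k-k\,y_{k+1}}{\alpha h\sqrt{k(k+1)}},\qquad k=1,\dots,n.$$
The partial sums take $n-1$ additions and the numerators take $n$ more. ∎

## 5 Numerical example

Take $n=2$, $L=1$, $\epsilon=\frac12$ and $x_0=0$, so that the optimal radius is $h=1$. In coordinates $(t,z)$, let the vertices be $(\frac12,\pm\frac{\sqrt3}2)$ and $(-1,0)$. On this triangle, the function (6) with $\sigma=(1,1,-1)$ and $\omega=\frac23$ agrees up to an affine term with
$$f(t,z)=\tfrac12\big(t|t|+z^2\big).$$
Its gradient at the origin is zero, and its vertex values are $\frac12,\frac12,-\frac12$.

With exact data the simplex gradient is $(\frac23,0)$. By Theorem 2 this error is the largest possible, whereas (2) gives $0.7071$. A quadratic with Hessian eigenvalues $\lambda_1,\lambda_2\in[-1,1]$ produces an error of only $|\lambda_1-\lambda_2|/4\le\frac12$, so quadratics alone cannot give the sharp constant. With noise, the data may be $1,1,-1$, and the error is then $\frac43=\kappa\sqrt{2L\epsilon}$.

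For comparison, forward differences with step $h$ have worst-case error $\sqrt n\,(Lh/2+2\epsilon/h)$. The upper bound is in [5]. It is attained at $x_0=0$ by $\frac L2\|x\|^2$, with noise $-\epsilon$ at the origin and $+\epsilon$ elsewhere. Central differences have worst-case error $\sqrt n\,(Lh/2+\epsilon/h)$ on $\mathcal F_L$. This is attained by summing $\frac L2t|t|$ over the coordinates and taking noise of the same sign as the function values. Table 1 evaluates these formulas at the best step.

**Table 1.** Worst-case error on $\mathcal F_L$, in units of $\sqrt{L\epsilon}$.

| $n$ | Regular simplex ($n+1$ values) | Forward differences ($n+1$ values) | Central differences ($2n$ values) |
|---|---|---|---|
| 2 | 1.886 | 2.828 | 2.000 |
| 3 | 2.449 | 3.464 | 2.449 |
| 10 | 4.454 | 6.325 | 4.472 |
| 100 | 14.141 | 20.000 | 14.142 |

On this class, the regular simplex gradient improves on forward differences by a factor of at least $\sqrt2$. It is at least as accurate as central differences while using $n-1$ fewer values.

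## 6 Conclusion

The regular simplex was adopted in [10] because it makes the linear algebra cheap. For functions with Lipschitz gradient, it is also the most accurate choice in the worst case. Centred at the point of interest, it uniquely minimizes the error among simplexes of its volume. With the right radius, it is minimax among all deterministic methods that use $n+1$ values with bounded noise. The aligned formula therefore achieves the best possible guarantee for such methods, and it is within one addition of the cheapest linear algorithm for any regular simplex.

### 6.1 Future Work

The lower bounds here do not cover randomized sample sets, or general deterministic sets of more than $n+1$ points, such as the spherical designs of [12]. A first question is whether Remark 2 extends to every simplex: can a free noisy value at $x_0$ ever lower the minimax error? It would also be useful to find the best simplex when $x_0$ is required to be a vertex, since optimization methods such as implicit filtering [6] already hold the value at the current iterate.
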